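# Parallel alternating two-stage methods for Markov chains without shifting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alternating two-stage methods for Markov chains are usually combined with a shift of the iteration matrix in order to ensure convergence. We ask for which numbers of inner iterations (inner counts) the shift can be removed. The coefficient matrix is an irreducible singular M-matrix, the outer splittings are regular and the inner ones are weak regular. The processes either share one outer splitting or work on subdomains whose overlapping components are averaged.

For subdomain methods, convergence follows if one process has an inner period $c$, defined by a cycle structure of its inner iteration matrix, and uses bounded counts with mean greater than $c/2$. This threshold is sharp. In both settings, suppose that the counts are at least the order of the matrix, and that either their one-step decreases are bounded or the exact outer iteration has period $d\le 2$. Then the method converges from every starting index if and only if $d=1$ or the inner error factors are *not* summable. For a common outer splitting with $d\ge2$ and large nondecreasing counts, we find the rate to leading order: an inner error factor $\varepsilon$ acts as a shift of size $\varepsilon$.

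## 1. Introduction

Let

$$Ax=b \tag{1}$$

be a consistent linear system in which $A$ is an irreducible singular M-matrix of order $n\ge2$. The main example is the computation of the stationary distribution of an irreducible Markov chain.

For $1\le i\le r$, take a regular splitting $A=M_i-N_i$ and two weak regular splittings $M_i=P_i-Q_i=R_i-S_i$. Let $E_i$ be nonzero nonnegative diagonal matrices with sum $I$, and put

$$H_i=R_i^{-1}S_iP_i^{-1}Q_i,\qquad Z_i=R_i^{-1}(S_iP_i^{-1}+I),\qquad K_i=Z_iN_i .$$

At the outer step $l$, process $i$ performs $q(i,l)\ge1$ alternating inner iterations. We call these numbers the *counts*. The resulting method is

$$x^{(l+1)}=\sum_{i=1}^rE_i\Big[H_i^{q(i,l)}x^{(l)}+\sum_{t=0}^{q(i,l)-1}H_i^tZ_i\,(N_ix^{(l)}+b)\Big], \tag{2}$$

and its iteration matrices are

$$T^{(l)}=\sum_{i=1}^rE_i\Big[H_i^{q(i,l)}+\sum_{t=0}^{q(i,l)-1}H_i^tK_i\Big]. \tag{3}$$

Let $\Omega_i=\{x:(E_i)_{xx}>0\}$. Throughout the paper we assume one of two settings.

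**(C)** *Common outer splitting.* $M_1=\dots=M_r$, and the weights are arbitrary.

**(S)** *Subdomains.* Each $\Omega_i$ is a proper subset of $\{1,\dots,n\}$. The matrix $M_i$ is obtained from $A$ by deleting the off-diagonal entries outside $\Omega_i\times\Omega_i$, and $Q_i,S_i$ vanish outside $\Omega_i\times\Omega_i$.

Migallón, Migallón and Penadés [1] analyze setting (C). Setting (S) describes the block algorithms that they implement, in which overlapping components are averaged. With disjoint subdomains, a method of type (S) can also be written in the form (C).

For nonsingular M-matrices the choice of counts does not affect whether such methods converge; see [2] and [1, Theorem 14]. In the singular case, the results of [1], which continue [3,4], need one of three additional hypotheses:

- the inner iteration matrices have positive diagonals, which is never true of Gauss–Seidel sweeps;
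- the counts are bounded and the matrices $T^{(l)}(I-T^{(l)})(I-T^{(l)})^{\#}$ are contractions in a common norm, where $\#$ denotes the group inverse;
- $T^{(l)}$ is replaced by the shifted matrix $\delta T^{(l)}+(1-\delta)I$, with $0<\delta<1$.

The experiments of [1] use the shift. A damping parameter also appears in the additive Schwarz theory of [5]; see [6,7] for graph-based and restricted variants. For one-stage M-splittings, Schneider [8] determined the period of the iteration matrix from the cycles of $A$. For general finite sets of stochastic matrices, deciding whether all infinite products converge to rank one is NP-hard [9].

We ask which counts make (2) converge with none of these hypotheses. We give three answers, which to our knowledge are new. Let $J=\sum_iE_iM_i^{-1}N_i$ be the iteration matrix for exact inner solves, and let $d$ be its period. The case $d\ge2$ is common: it occurs in (S) whenever there are two processes, whatever the overlap.

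1. In setting (S), suppose that one process has an inner period $c$ (Definition 1). If all counts are constant in $l$, the method converges unless the count of that process is a proper divisor of $c$. If its counts are bounded with mean greater than $c/2$, the method converges whatever the other processes do. Both statements are sharp.

2. Suppose that the counts are at least certain explicit numbers $\nu_i\le n$, and that either $d\le2$ or their one-step decreases are bounded. Then (2) converges from every starting index if and only if $d=1$ or $\sum_l\varepsilon_l=\infty$, where $\varepsilon_l$ is the inner error factor (8). Thus, when $d\ge2$, the inner systems must not be solved too accurately.

3. In setting (C), with $d\ge2$ and nondecreasing counts, the worst-case error is of order $\exp\big(-(1-\cos\frac{2\pi}d+o(1))\sum_l\varepsilon_l\big)$, where $o(1)\to0$ as the smallest count grows.

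The condition $\sum\varepsilon_l=\infty$ resembles the classical condition on the parameters of a Mann iteration [10] and the infinite flow condition for stochastic products [11]. Those results assume, respectively, explicit averaging with the identity and a uniform aperiodicity condition. Neither is available here. Our tools are coefficients of ergodicity [12], walk counting in the spirit of [8], and perturbation arguments of the kind used for linear difference equations [13].

Section 2 collects the preliminaries, and Section 3 contains the convergence results. In Section 4 they are applied to symmetric Gauss–Seidel sweeps, and examples show their sharpness. Section 5 gives the conclusions.

## 2. Notation and preliminaries

A splitting $X=Y-W$ with $Y^{-1}\ge O$ is regular if $W\ge O$, and weak regular if $Y^{-1}W\ge O$. We write $X[\Omega]$ for a principal submatrix and $e$ for the vector of ones. The graph $\mathcal G(X)$ has an edge $x\to y$ when $X_{xy}\ne0$; the loops of $\mathcal G(A)$ are ignored. A vertex $x$ has access to $y$ if there is a walk, possibly of length zero, from $x$ to $y$.

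**Theorem 1** ([8,14]). *The null space of an irreducible singular M-matrix is spanned by a positive vector, and its proper principal submatrices are nonsingular M-matrices. If $X$ is a nonsingular M-matrix, then $X^{-1}\ge O$, and $(X^{-1})_{xy}>0$ exactly when $x$ has access to $y$ in $\mathcal G(X)$.*

**Theorem 2** ([15]). *If $M^{-1}\ge O$ and the splittings $M=P-Q=R-S$ are weak regular, then $\rho(R^{-1}SP^{-1}Q)<1$.*

Let $Av=0$ with $v>0$. The similarity $X\mapsto\mathrm{Diag}(v)^{-1}X\,\mathrm{Diag}(v)$ preserves our hypotheses and all graphs. We apply it once and for all, so that $Ae=0$.

The matrices $H_i$, $Z_i$, $K_i$ and $J_i=M_i^{-1}N_i$ are nonnegative, and $Z_iM_i=I-H_i$. Hence, by Theorem 2,

$$J_i=\sum_{t\ge0}H_i^tK_i,\qquad J_ie=e,\qquad H_ie+K_ie=e. \tag{4}$$

In particular, $J$ and all $T^{(l)}$ are (row) stochastic.

We use the following standard facts about a stochastic matrix $X$; see [12]. The eigenvalue one is semisimple, and its multiplicity is the number of final (closed communicating) classes. Suppose that there is a single final class, of period $d$. It splits into sets $\mathcal C_k$, $k\in\mathbb Z_d$, such that all edges from $\mathcal C_k$ end in $\mathcal C_{k+1}$. For all large $a$, we have $(X^a)_{xy}>0$ whenever $x\in\mathcal C_k$ and $y\in\mathcal C_{k+a}$. The eigenvalues of modulus one are the $d$th roots of unity, and they are simple.

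For $z\in\mathbb C^n$ let $\operatorname{osc}z=\max_{x,y}|z_x-z_y|$. For a stochastic matrix $X$ let

$$\tau(X)=1-\min_{u,u'}\sum_y\min\{X_{uy},X_{u'y}\}.$$

**Theorem 3** ([12]). *The number $\tau(X)$ is the least constant such that $\operatorname{osc}(Xz)\le\tau(X)\operatorname{osc}z$ for all $z$. In particular, $\tau$ is submultiplicative.*

Write $T^{(m,s)}=T^{(m-1)}\cdots T^{(s)}$, with $T^{(s,s)}=I$, and similarly for other sequences of matrices. We call (2) *convergent* if, for every starting index $s$ and every vector $x^{(s)}$, the iterates tend to a solution of (1). For constant counts this is the usual notion. In general, allowing every $s$ excludes accidental cancellations in the first few steps.

Under a stochastic matrix, the largest component of the error cannot increase and the smallest cannot decrease. Therefore (2) is convergent if and only if $\tau(T^{(m,s)})\to0$ as $m\to\infty$, for every $s$.

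**Lemma 1.** *Suppose that for each pair $u,u'$ there are $l\in[s,m]$ and $y$ with $T^{(m,l)}_{uy}\ge p$ and $T^{(m,l)}_{u'y}\ge p$. Then $\tau(T^{(m,s)})\le1-p$.*

**Proof.** Rows $u$ and $u'$ of $T^{(m,s)}$ both dominate $p$ times row $y$ of $T^{(l,s)}$. □

Finally, let $\beta$ be the least positive entry of the matrices $E_i$. In setting (S), $H_i$ vanishes outside $\Omega_i\times\Omega_i$, and so

$$H_iE_i\ge\beta H_i. \tag{5}$$

## 3. Convergence

We first describe the exact iteration. We then treat bounded counts, unbounded counts and the rate, in that order. Part (a) of the next lemma is essentially known (compare [5]); a short proof is included.

**Lemma 2.** *(a) The matrix $J$ has a single final class $\mathcal C$. Denote its period by $d$.*

*(b) In setting (S), if $A$ has a symmetric zero pattern, then $d\le2$.*

*(c) In setting (S), suppose that the subdomains form two families, such that distinct members of one family are disjoint and are joined by no edge of $\mathcal G(A)$. Then $d$ is even. In particular, $d$ is even if $r=2$.*

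**Proof.** In setting (C), $I-J$ has the same null space as $A$, which gives (a). Consider setting (S). By Theorem 1, $J_{xy}>0$ exactly when, for some $i$ with $x\in\Omega_i$, there is a walk in $\mathcal G(A)$ from $x$ whose first vertex outside $\Omega_i$ is $y$.

(a) Extend a closed walk through all vertices periodically to $(z_t)_{t\in\mathbb Z}$. Let $z_s,\dots,z_{m-1}$ be a longest stretch that lies in one subdomain. From any $z_t$ with $t<s$, an edge of $\mathcal G(J)$ leads to some $z_{t'}$ with $t<t'\le t+m-s<m$. Repeating this, we enter the stretch, and one more edge leads to $z_m$. Thus every vertex has access to $z_m$ in $\mathcal G(J)$.

(b) Let $X$ be a largest connected set of vertices that meets $\mathcal C$ and lies in a subdomain. Let $y\notin X$ be adjacent to $X$. Then $X\cup\{y\}$ lies in no subdomain. Hence $J_{xy}>0$ for all $x\in X$, so that $y\in\mathcal C$. Also, some walk from $y$ inside $X\cup\{y\}$ leaves a subdomain containing $y$, so $J_{yx}>0$ for some $x\in X$. This gives a cycle of length two in $\mathcal C$.

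(c) An edge of $\mathcal G(J)$ produced by one family ends outside the union of that family. Thus each vertex of $\mathcal C$ is covered by exactly one family, and the families alternate along the edges in $\mathcal C$. □

From now on, $\mathcal C_k$ denotes the cyclic classes of $J$. Let $\Gamma_i$ be the set of vertices to which $\mathcal C\cap\Omega_i$ has access in $\mathcal G(H_i)$.

**Definition 1.** Let $z\in\Gamma_i$ lie on a cycle of $\mathcal G(H_i)$, possibly a loop. The greatest common divisor of the lengths of the closed walks through $z$ in $\mathcal G(H_i)$ is an *inner period* of process $i$.

If $c$ is such a period, all large multiples of $c$ are lengths of closed walks through $z$. Row $z$ of $J_i$ is nonzero, so by (4) there are $x\in\mathcal C\cap\Omega_i$, a vertex $y$ and an integer $t_0\ge0$ such that

$$(H_i^tK_i)_{xy}>0,\qquad t=t_0,\ t_0+c,\ t_0+2c,\dots \tag{6}$$

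Note that $J_{xy}>0$, and hence $y\in\mathcal C$.

**Lemma 3.** *Assume setting (S).*

*(a) Fix $i$ and let $\sigma_l=\sum_{k<l}q(i,k)$. If $x\in\Omega_i$, $t\ge0$ and $\sigma_l<\sigma_m-t\le\sigma_{l+1}$, then $1\le m-l\le t+1$, and for all $y$*

$$T^{(m,l)}_{xy}\ge\beta^{t+1}(H_i^tK_i)_{xy}.$$

*(b) There is $p_0>0$, independent of the counts, with the following property. For every vertex $u$, every $x\in\mathcal C$ and every $m\ge n^2$, some $m'\in[m-n^2,m]$ satisfies $T^{(m,m')}_{ux}\ge p_0$.*

**Proof.** (a) The number $t'=t-(\sigma_m-\sigma_{l+1})$ satisfies $0\le t'<q(i,l)$, and $0\le m-l-1\le t$. By (3),

$$T^{(m,l)}\ge E_iH_i^{q(i,m-1)}\cdots E_iH_i^{q(i,l+1)}\,E_iH_i^{t'}K_i .$$

Now use (5) and $(E_i)_{xx}\ge\beta$.

(b) There is a path from $u$ to $x$ in $\mathcal G(J)$ with fewer than $n$ edges. By (4), each edge is a positive entry of some $E_jH_j^tK_j$, and we can take $t<n$. Apply (a) to the edges in turn. □

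**Theorem 4.** *Assume setting (S), with $q(j,l)=q(j)$ for all $j$ and $l$. Let $c$ be an inner period of some process $i$. If $q(i)$ is not a proper divisor of $c$ (a divisor smaller than $c$), then the method (2) is convergent.*

**Proof.** Let $T=T^{(l)}$ and $q=q(i)$. By Lemma 3(b), $T$ has a single final class, and this class contains $\mathcal C$. By (6) and Lemma 3(a), $\mathcal G(T)$ has walks from $x$ to $y$ of lengths $\lfloor(t_0+kc)/q\rfloor+1$, $k\ge0$. The period of $T$ divides the differences of consecutive lengths.

These differences belong to $\{\lfloor c/q\rfloor,\lceil c/q\rceil\}$ and have mean $c/q$. If $q\nmid c$, two consecutive integers occur among them. If $q=c$, they all equal one. In both cases the period of $T$ is one. □

**Theorem 5.** *Assume setting (S), and let $c$ be an inner period of some process $i$. Suppose that the counts of this process are bounded and that*

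$$\limsup_{m\to\infty}\frac1m\sum_{l<m}q(i,l)>\frac c2. \tag{7}$$

*Then the method (2) is convergent, for any counts of the other processes. If (7) holds with the lower limit, the convergence is geometric.*

**Proof.** Let $q(i,l)\le\bar q$, let $\sigma_l$ be as in Lemma 3, and take $x,y,t_0$ from (6). Choose $\eta>0$ such that the limit under consideration exceeds $c/2+\eta$. Put $C_0=n^2\bar q+t_0$, and fix an integer $\ell>n^2$ with $\eta\ell>C_0+c$. Call an interval $[s,m)$ of length $\ell$ *good* if $\sigma_m-\sigma_s\ge(c/2+\eta)\ell$.

Consider a good interval and two vertices $u_1,u_2$. Lemma 3(b) gives $m_1,m_2\in[m-n^2,m]$ with $T^{(m,m_j)}_{u_jx}\ge p_0$. Call an integer in $(\sigma_s,\sigma_m-C_0]$ a *mark of type $j$* if it is congruent to $\sigma_{m_j}-t_0$ modulo $c$. Such a mark equals $\sigma_{m_j}-t$, where $t$ is one of the exponents in (6) and $t\le\bar q\ell$. The interval $(\sigma_s,\sigma_m-C_0]$ has length greater than $c\ell/2+c$, so there are more than $\ell/2$ marks of each type.

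We claim that one of the $\ell$ intervals $(\sigma_l,\sigma_{l+1}]$, $s\le l<m$, contains marks of both types. This is clear if the two residues coincide. Otherwise there are more than $\ell$ distinct marks, so some interval contains two consecutive ones, and the types of consecutive marks alternate.

For this $l$, Lemma 3(a) gives

$$T^{(m,l)}_{u_jy}\ge p_0\,T^{(m_j,l)}_{xy}\ge p,\qquad j=1,2.$$

Here $p>0$ is the minimum of $p_0\beta^{t+1}(H_i^tK_i)_{xy}$ over the exponents $t\le\bar q\ell$ in (6). By Lemma 1, $\tau(T^{(m,s)})\le1-p$ for every good interval.

By the choice of $\eta$, infinitely many of the intervals $[k\ell,(k+1)\ell)$ are good. In the case of the lower limit, the good ones have positive lower density, because the counts are bounded. Theorem 3 completes the proof. □

Next we allow unbounded counts, in both settings. Let $w$ be the probability vector with $w^TJ=w^T$. Its support is $\mathcal C$, and we denote its least positive entry by $w_*$. Define

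$$H^{(l)}=\sum_{i=1}^rE_iH_i^{q(i,l)},\qquad h^{(l)}=H^{(l)}e,\qquad \varepsilon_l=w^Th^{(l)}. \tag{8}$$

The *inner error factor* $\varepsilon_l\in[0,1]$ is the weighted fraction of an initial inner error $e$ that survives the inner iterations of step $l$. We write $\Sigma(m,s)=\sum_{l=s}^{m-1}\varepsilon_l$.

Let $\nu_i$ be the least $q\ge1$ such that

- $E_i\sum_{t<q}H_i^tK_i$ and $E_iJ_i$ have the same zero pattern, and
- $H_i^qe$ and $H_i^{q+1}e$ have the same zero pattern.

A shortest walk has fewer than $n$ edges, and a walk with $n$ edges contains a cycle. Hence $\nu_i\le n$, and $\nu_i\le|\Omega_i|$ in setting (S). Section 4 gives a common situation in which $\nu_i=1$.

**Lemma 4.** *Let $G^{(l)}=T^{(l)}-H^{(l)}$ and $V^{(l)}=\sum_iE_iH_i^{q(i,l)}J_i$. These matrices are nonnegative, and*

$$J=G^{(l)}+V^{(l)},\qquad V^{(l)}e=h^{(l)},\qquad H^{(l)}J\ge\beta V^{(l)}. \tag{9}$$

*In setting (C), $H^{(l)}J=V^{(l)}$. Moreover, there is $\alpha\in(0,1]$ such that, if $q(i,l)\ge\nu_i$ for all $i$, then*

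$$G^{(l)}\ge\alpha J,\qquad\text{and}\qquad \alpha H_i^qe\le H_i^{q+1}e\le H_i^qe\quad\text{for }q\ge\nu_i. \tag{10}$$

**Proof.** The two identities in (9) follow from (3) and (4). In setting (C) we have $J_i=J$. In setting (S), (5) gives

$$H^{(l)}J\ge\sum_iE_iH_i^{q(i,l)}E_iJ_i\ge\beta V^{(l)}.$$

By the definition of $\nu_i$, there is $\alpha\in(0,1]$ such that $E_i\sum_{t<\nu_i}H_i^tK_i\ge\alpha E_iJ_i$ and $H_i^{\nu_i+1}e\ge\alpha H_i^{\nu_i}e$ for all $i$. Sum the first inequality over $i$, and multiply the second by powers of $H_i$. The last inequality in (10) follows from $H_ie\le e$. □

**Theorem 6.** *Assume setting (C) or (S), and let $q(i,l)\ge\nu_i$ for all $i$ and $l$. Suppose that either*

*(i) $d\le2$, or*

*(ii) there is $\Delta\ge0$ such that $q(i,l+1)\ge q(i,l)-\Delta$ for all $i$ and $l$.*

*Then the method (2) is convergent if and only if*

$$d=1\qquad\text{or}\qquad\sum_{l=0}^\infty\varepsilon_l=\infty .$$

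*Moreover, there are $C,\chi>0$, which depend only on the splittings, the weights and, in case (ii), $\Delta$, such that*

$$\tau(T^{(m,s)})\le C\exp(-\chi\,\Sigma(m,s)),\qquad m\ge s. \tag{11}$$

**Proof.** Suppose first that $d\ge2$ and $\sum\varepsilon_l<\infty$. Choose $s$ with $\sum_{l\ge s}\varepsilon_l<w_*/4$. For $x\in\mathcal C$ we have

$$(G^{(l)}e)_x=1-h^{(l)}_x\ge1-\varepsilon_l/w_*.$$

Since $G^{(l)}\le J$, a row $x\in\mathcal C_0$ of $G^{(m,s)}$ is supported in $\mathcal C_{m-s}$ and has sum greater than $3/4$. Take the indicator vector of $\mathcal C_0$ as the error at index $s$. Component $x$ of the error at index $m$ is then greater than $3/4$ if $d\mid m-s$, and less than $1/4$ otherwise. So (2) is not convergent.

For the converse, fix $a\ge1$ such that every row of $J^a$ has a positive entry in a column of $\mathcal C$, and $(J^a)_{xy}>0$ whenever $x\in\mathcal C_k$ and $y\in\mathcal C_{k+a}$. Let $\mu$ be the least positive entry of $J^a$.

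If $d=1$, then $T^{(s+2a,s)}\ge\alpha^{2a}J^{2a}$. The latter matrix has a positive column, so the method converges geometrically. It remains to prove (11), which we do in three steps.

*Step 1: windows.* Say that $x\in\mathcal C$ has *label* $k\in\mathbb Z_d$ at time $l$ if $x\in\mathcal C_{k-l}$. Thus an edge of $\mathcal G(J)$ leads from label $k$ at time $l+1$ to label $k$ at time $l$. Put

$$\varepsilon_{l,k}=\sum_{x\in\mathcal C_{k-l-1}}w_xh_x^{(l)},\qquad\text{so that}\qquad\sum_k\varepsilon_{l,k}=\varepsilon_l .$$

We claim that there is $B\ge a+2$ such that $\Sigma(m,s)\ge B$ implies

$$\sum_{l=s}^{m-1}\varepsilon_{l,k}\ge a+2 \tag{12}$$

for all labels $k$, with at most one exception.

In case (i), take $B=2(a+2)$. In case (ii), (10) gives $h^{(l')}\ge\alpha^{d\Delta}h^{(l)}$ for $l-d<l'\le l$. The corresponding $d$ sets $\mathcal C_{k-l'-1}$ cover $\mathcal C$, and hence $\sum_{l-d<l'\le l}\varepsilon_{l',k}\ge\alpha^{d\Delta}\varepsilon_l$. Summing over $s+d-1\le l<m$, we get

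$$d\sum_{l=s}^{m-1}\varepsilon_{l,k}\ge\alpha^{d\Delta}\,(\Sigma(m,s)-d).$$

So $B=d+d(a+2)\alpha^{-d\Delta}$ has the required property.

Call $[s,m)$ a *window* if $B\le\Sigma(m,s)\le B+1$. A window has at least $a+2$ elements.

*Step 2: the effect of one window.* For $x\in\mathcal C$ we have $1-h^{(l)}_x\ge\alpha$, and therefore

$$1-h_x^{(l)}\ge\exp(-h_x^{(l)}/\alpha)\ge\exp\big(-\varepsilon_l/(\alpha w_*)\big).$$

Thus, in any product of consecutive matrices $G^{(l)}$ within a window, the rows indexed by $\mathcal C$ have sum at least $\vartheta=\exp(-(B+1)/(\alpha w_*))$. Put $p=\alpha^{a+1}\beta\mu\vartheta^2$.

Let $[s,m)$ be a window, and let $x$ have label $k$ at time $m$. Since $T^{(m,s)}\ge G^{(m,s)}$, row $x$ of $T^{(m,s)}$ gives mass at least $p$ to label $k$ at time $s$.

If $k$ satisfies (12), this row also gives mass at least $p$ to label $k-1$. To see this, expand the product of the matrices $G^{(l)}+H^{(l)}$ and keep only terms with one factor $H^{(l)}$. By (9) and (10), $H^{(l)}G^{(l-1)}\ge\alpha\beta V^{(l)}$, and so

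$$T^{(m,s)}\ge\alpha^{a+1}\beta\sum_{l=s+1}^{m-a-1}G^{(m,l+a+1)}\,J^a\,V^{(l)}\,G^{(l-1,s)}.$$

Each term has $m-s-1$ factors, all bounded above by $J$. Its row $x$ is therefore supported in $\mathcal C_{k-s-1}$, which is label $k-1$ at time $s$.

If $y$ has label $k$ at time $l+a+1$, then $(J^ah^{(l)})_y\ge\mu\varepsilon_{l,k}$. Hence row $x$ of the $l$th term has sum at least $\vartheta^2\mu\varepsilon_{l,k}$. Only $a+1$ indices of the window are missing from the sum, so by (12) the total mass is at least $p$.

*Step 3: the effect of $d+1$ consecutive windows.* Fix two rows of the product over these windows, and multiply the factors from left to right. In the leftmost window $[s,m)$ we have $T^{(m,s)}\ge\alpha^aJ^aG^{(m-a,s)}$, so each of the two rows gives mass at least $p$ to some label. Let $X$ and $X'$ be the two singletons formed by these labels.

In each of the next $d-1$ windows, enlarge each set by adding $k-1$ for each of its elements $k$ that satisfies (12). By Step 2, after $j$ windows in all, each row gives mass at least $p^j$ to every label in its set.

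While $X$ and $X'$ are disjoint, each has an element $k$ such that $k-1$ is outside that set. These two elements are distinct, so one of them satisfies (12), and $|X|+|X'|$ increases. Hence, after $d$ windows, both rows give mass at least $p^d$ to a common label.

The next $a$ factors dominate $\alpha^aJ^a$, so they produce entries at least $p^{d+1}$ in a common column. By Lemma 1, the product over the $d+1$ windows has $\tau\le1-p^{d+1}$.

Finally, any interval $[s,m)$ contains at least $\lfloor\Sigma(m,s)/(B+1)\rfloor$ consecutive windows. This proves (11). □

Note that the first paragraph of the proof places no restriction on the counts. Note also that (ii) holds for all bounded sequences and for all nondecreasing ones. The theorem determines how fast the counts may grow.

**Corollary 1.** *Assume setting (C) or (S), with $d\ge2$. Let $\varrho=\max_i\rho(H_i[\Gamma_i])$, where empty sets $\Gamma_i$ are omitted. Let*

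$$q(i,l)=\nu+\lfloor\lambda\log(l+1)\rfloor,\qquad \nu\ge\max_i\nu_i,\quad\lambda>0.$$

*Then the method (2) is convergent if and only if $\varrho>0$ and $\lambda\le1/\log(1/\varrho)$.*

**Proof.** Write $q=q(i,l)$. For $z\in\Gamma_i$, choose $x\in\mathcal C\cap\Omega_i$ and $t$ with $(H_i^t)_{xz}>0$. Then

$$(H_i^qe)_x\ge(H_i^{t+q}e)_x\ge(H_i^t)_{xz}(H_i^qe)_z.$$

No edge of $\mathcal G(H_i)$ leaves $\Gamma_i$. So $\varepsilon_l$ lies between two positive constant multiples of $\max_i\|H_i[\Gamma_i]^q\|_\infty$. This maximum is at least $\varrho^q$, and it is $O((\varrho+\eta)^q)$ for every $\eta>0$. Now apply Theorem 6. □

We turn to the rate of convergence.

**Theorem 7.** *Let $d\ge2$ and $\kappa=1-\cos(2\pi/d)$.*

*(a) In setting (C) or (S), there are $q_0$ and $C$ such that, whenever all counts are at least $q_0$,*

$$\tau(T^{(m,s)})\ge C^{-1}\exp(-C\,\Sigma(m,s)),\qquad m\ge s.$$

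*(b) In setting (C), for every $\eta>0$ there are $q_0$ and $C$ such that, whenever the counts are at least $q_0$ and nondecreasing in $l$,*

$$C^{-1}\exp\big(-(\kappa+\eta)\Sigma(m,s)\big)\le\tau(T^{(m,s)})\le C\exp\big(-(\kappa-\eta)\Sigma(m,s)\big),\qquad m\ge s.$$

**Proof.** Let $\omega=\exp(2\pi\mathrm i/d)$. For the eigenvalue $\omega^j$, the matrix $J$ has a right eigenvector $f_j$ and a left eigenvector $g_j$ with

$$(f_j)_x=\omega^{jk},\qquad(g_j)_x=w_x\omega^{-jk}\qquad(x\in\mathcal C_k),$$

and $g_j$ vanishes outside $\mathcal C$. Every $z\in\mathbb C^n$ can be written as

$$z=\xi_0e+\sum_{j=1}^{d-1}\xi_jf_j+y,\qquad\xi_j=g_j^Tz,$$

with $y$ in the invariant subspace of the remaining eigenvalues. On that subspace choose a norm with $|Jy|\le\theta|y|$, where $\theta<1$. Give $\xi=(\xi_1,\dots,\xi_{d-1})$ the maximum norm. Then $\operatorname{osc}z$ and $|\xi|+|y|$ are equivalent seminorms.

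Let $\zeta>0$ be small, and choose $q_0$ with $\|H_i^{q_0}\|_\infty\le\zeta$ for all $i$. Then $\varepsilon_l\le\zeta$. The constants implied by $O(\cdot)$ below depend neither on $\zeta$ nor on the counts.

By Lemma 4, $T^{(l)}-J=H^{(l)}-V^{(l)}$. This matrix annihilates $e$ and has maximum norm at most $2\zeta$, and $|g_j^T(T^{(l)}-J)z|\le2\varepsilon_l\|z\|_\infty$. So the recurrence $z^{(l+1)}=T^{(l)}z^{(l)}$ gives

$$\xi^{(l+1)}=(\Lambda+F_l)\xi^{(l)}+O(\varepsilon_l|y^{(l)}|),\qquad|y^{(l+1)}|\le\theta|y^{(l)}|+O(\zeta)\big(|\xi^{(l)}|+|y^{(l)}|\big), \tag{13}$$

where $\Lambda=\mathrm{Diag}(\omega,\dots,\omega^{d-1})$ and $(F_l)_{jk}=g_j^T(H^{(l)}-V^{(l)})f_k=O(\varepsilon_l)$.

In the cone $|y|\le\sqrt\zeta\,|\xi|$, the relations (13) yield

$$|y^{(l+1)}|\le(\theta+O(\sqrt\zeta))\sqrt\zeta\,|\xi^{(l)}|,\qquad|\xi^{(l+1)}|=(1+O(\varepsilon_l))|\xi^{(l)}|.$$

Hence the cone is invariant for small $\zeta$. Taking $z^{(s)}=f_1$ proves (a).

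Now assume the hypotheses of (b). Since $O\le V^{(l)}\le J$, we have $(V^{(l)}f_k)_x=\omega^kh^{(l)}_x(f_k)_x$ for $x\in\mathcal C$. Since $H^{(l)}J=V^{(l)}$, we also have $H^{(l)}f_k=\omega^{-k}V^{(l)}f_k$. Therefore

$$(F_l)_{jk}=(1-\omega^k)\sum_{x\in\mathcal C}(g_j)_xh_x^{(l)}(f_k)_x,\qquad(F_l)_{jj}=(1-\omega^j)\varepsilon_l .$$

The vectors $h^{(l)}$ are nonincreasing in $l$, so $F_{l+t}=F_l+O(\varepsilon_l-\varepsilon_{l+d})$ for $0\le t<d$. Moreover, $\Lambda^d=I$, and summing roots of unity gives

$$\sum_{t=0}^{d-1}\Lambda^{d-1-t}F_l\Lambda^t=-d\,\varepsilon_l\,\mathrm{Diag}(1-\omega^{-j})_{j=1}^{d-1}.$$

Put $\kappa_j=1-\cos(2\pi j/d)$ and $u_l=\sqrt\zeta\,\varepsilon_l+\varepsilon_l-\varepsilon_{l+d}$, and note that $\varepsilon_l^2\le u_l$. Composing $d$ steps of (13) in the cone and taking moduli, we obtain

$$|\xi_j^{(l+d)}|=(1-d\kappa_j\varepsilon_l)\,|\xi_j^{(l)}|+O(u_l|\xi^{(l)}|). \tag{14}$$

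For sums over $l=s,s+d,\dots$ with $l+d\le m$, monotonicity gives

$$\sum d\,\varepsilon_l=\Sigma(m,s)+O(\zeta),\qquad\sum u_l\le\sqrt\zeta\,\Sigma(m,s)+\zeta. \tag{15}$$

The remaining steps, fewer than $d$, change $|\xi|$ by a factor $1+O(\zeta)$.

*Upper bound.* Since $\kappa_j\ge\kappa$, (14) and (15) give the required estimate for vectors in the cone, once $\zeta$ is small in terms of $\eta$. As long as $z^{(l)}$ is outside the cone, (13) gives $|y^{(l+1)}|\le\theta_1|y^{(l)}|$ with $\theta_1=(1+\theta)/2$, and hence

$$\operatorname{osc}z^{(l)}=O(\zeta^{-1/2}\theta_1^{\,l-s})\operatorname{osc}z^{(s)}.$$

For small $\zeta$ we have $\theta_1\le\exp(-\kappa\varepsilon_l)$. The step that enters the cone does not increase the oscillation. Combining the two stages proves the upper bound.

*Lower bound.* Take $z^{(s)}=f_1$. Let $\phi_l=\max\{|\xi_1^{(l)}|,|\xi_{d-1}^{(l)}|\}$ and $\psi_l=\max_{1<j<d-1}|\xi_j^{(l)}|/\phi_l$, with $\psi_l=0$ if $d\le3$. As long as $\psi_l\le1$, (14) gives

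$$\phi_{l+d}=(1-d\kappa\varepsilon_l+O(u_l))\,\phi_l. \tag{16}$$

For $d\ge4$ it also gives $\psi_{l+d}\le(1-\kappa'\varepsilon_l)\psi_l+C_1u_l$, where $\kappa'=d(\kappa_2-\kappa)>0$ and $C_1=O(1)$. By induction over $l=s,s+d,\dots$,

$$\psi_l\le C_1\big(\sqrt\zeta/\kappa'+\varepsilon_s-\varepsilon_l\big)\le1$$

if $\zeta$ is small. So (16) holds for all these $l$, and (15) gives the lower bound. □

Note that, for constant counts with $\varepsilon_l=\varepsilon>0$, part (b) says that the asymptotic convergence factor is $1-(\kappa+o(1))\varepsilon$ as the counts grow. The shifted exact iteration $\delta J+(1-\delta)I$ has the factor $1-(\kappa+o(1))(1-\delta)$ as $\delta\to1$. To first order, the inner error is therefore a shift with $1-\delta=\varepsilon$. In particular, the asymptotic number of outer iterations per correct digit eventually grows exponentially with the number of inner iterations.

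## 4. Block algorithms and examples

In this section we work in setting (S). Each subdomain is divided into ordered small blocks. We write $A[\Omega_i]=D-L-U$, where $D$ is block diagonal and $L$ and $U$ are strictly lower and upper block triangular. Taking $Q_i=U$ and $S_i=L$ on $\Omega_i$ gives symmetric block Gauss–Seidel sweeps, with

$$H_i[\Omega_i]=(D-U)^{-1}L(D-L)^{-1}U. \tag{17}$$

These are the algorithms PALU and OPALU of [1] without the shift. Small blocks of order one give point sweeps.

**Corollary 2.** *Suppose that $\mathcal G(A)$ has a cycle of length $g$ that is contained in some subdomain but in no small block. Let all processes use the sweeps (17), with the same bounded counts $q(l)$. If*

$$\limsup_{m\to\infty}\frac1m\sum_{l<m}q(l)>\frac g4,$$

*then the method (2) is convergent. In particular, if $g\le3$, it is convergent for every bounded sequence $q(l)$.*

**Proof.** Take a walk in $\mathcal G(A)$ that starts in $\mathcal C$, reaches the cycle and then follows it forever. If the walk visits $\mathcal C\cap\Omega_j$ and later leaves $\Omega_j$, its first vertex outside $\Omega_j$ is again in $\mathcal C$. Hence either some tail of the walk starts in $\mathcal C$ and stays in one subdomain, or the walk visits $\mathcal C$ infinitely often. In the second case such a tail also exists, because the cycle lies in a subdomain. Let the tail stay in $\Omega_i$.

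Call an edge of $\mathcal G(A[\Omega_i])$ ascending, level or descending according as it comes from $U$, $D$ or $L$. The cycle has both ascending and descending edges. Cut the tail into pieces, each running through its first descending edge and ending with the first ascending edge after that. By (17) and Theorem 1, each piece gives an edge of $\mathcal G(H_i)$.

Eventually the pieces end exactly at those ascending edges of the cycle whose preceding non-level edge is descending. There are at most $g/2$ such edges. So process $i$ has an inner period $c\le g/2$, and Theorem 5 applies. □

In the next result the counts are completely arbitrary. Its hypotheses hold, for example, for birth–death chains divided into intervals, and for five-point grids divided into rectangles in the natural ordering, with or without overlap.

**Corollary 3.** *Let $A$ have a symmetric zero pattern, and let all processes use point sweeps. Suppose that, in each subdomain, every vertex but the last is adjacent to a later one. Then, for any counts, the method (2) is convergent if and only if $d=1$ or*

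$$\sum_{l=0}^\infty\rho(H_i)^{q(i,l)}=\infty\quad\text{for some } i \text{ with }\Omega_i\cap\mathcal C\ne\emptyset .$$

**Proof.** By Lemma 2(b), $d\le2$. Each vertex of $\Omega_i$ is joined to the last one by an ascending path. By Theorem 1, the matrix $Z_i[\Omega_i]=(D-U)^{-1}D(D-L)^{-1}$ is therefore positive. It follows that $E_iK_i$ and $E_iJ_i$ have the same zero pattern.

Also, each column of $H_i[\Omega_i]=Z_i[\Omega_i]LD^{-1}U$ is zero or positive. So this matrix either vanishes or has a positive Perron vector with a positive eigenvalue. Consequently $\nu_i=1$, and for $q\ge1$ the entries of $H_i^qe$ in $\Omega_i$ lie between positive constant multiples of $\rho(H_i)^q$. Now apply Theorem 6. □

All our examples come from one family and can be checked by hand. Given integers $c,p\ge1$, consider the unknowns $u_0,\dots,u_{c-1},z_0,\dots,z_{c-1},y_1,\dots,y_p$, in this order, and the equations

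$$\begin{aligned}
&u_k=z_{k+1},\quad z_k=u_k\quad(0\le k<c-1),\\
&u_{c-1}=z_0,\quad z_{c-1}=\tfrac12(u_{c-1}+y_1),\\
&y_j=y_{j+1}\quad(1\le j<p),\qquad y_p=z_0 .
\end{aligned}$$

The coefficient matrix is $I$ minus an irreducible stochastic matrix. Let $\Omega_1$ consist of all $u_k$ and $z_k$; it carries a cycle of length $g=2c$. Let each $y_j$ form its own subdomain. We use point sweeps with common counts $q(l)$. One inner iteration in $\Omega_1$ acts as

$$(z_0,\dots,z_{c-1})\mapsto\big(z_1,\dots,z_{c-1},\tfrac12(z_0+y_1)\big). \tag{18}$$

Thus $\mathcal C=\{z_0,y_1,\dots,y_p\}$, $d=p+1$, and process 1 has inner period $c$.

**Example 1.** Let $2\le p\le c$, and let $q(l+p)=q(l)$ with $q(0)+\dots+q(p-1)=c$. By (18),

$$z_0^{(l+p)}=\tfrac12\big(z_0^{(l)}+y_1^{(l)}\big),\qquad y_1^{(l+p)}=z_0^{(l)}.$$

Start with $z_0=y_1=1$ and all other components zero. Then $z_0^{(l)}=y_1^{(l)}=0$ for $0<l<p$. Hence $z_0^{(l)}$ equals one when $p\mid l$ and zero otherwise, and the method does not converge. This has three consequences.

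- The constant count $c/p$ shows that every proper divisor excluded in Theorem 4 can cause failure.
- For $p=2$ the mean count is $c/2=g/4$. So the strict inequalities of Theorem 5 and Corollary 2 cannot be relaxed, for any $c\ge2$ and any even $g\ge4$.
- For $c=5$ and $p=2$, Theorem 4 gives convergence with $q(l)\equiv2$ and with $q(l)\equiv3$, while the sequence $2,3,2,3,\dots$ fails. So the norm hypothesis of [1, Theorem 13] cannot be replaced by semiconvergence of each $T^{(l)}$.

**Example 2.** Let $c=p=1$ and $\theta_l=2^{-q(l)}$. Then

$$T^{(l)}=\begin{bmatrix}0&\theta_l&1-\theta_l\\0&\theta_l&1-\theta_l\\0&1&0\end{bmatrix},\qquad\varepsilon_l=\frac{\theta_l}2,\qquad\kappa=2.$$

Each step multiplies $z_0-y_1$ by $-(1-\theta_l)=-(1-\kappa\varepsilon_l)$, in agreement with Theorem 7. The method is convergent exactly when $\sum_l2^{-q(l)}=\infty$. It fails for $q(l)=l+1$, although

$$\big\|T^{(l)}(I-T^{(l)})(I-T^{(l)})^{\#}\big\|_\infty=\frac{2-2\theta_l}{2-\theta_l}<1\quad\text{for all } l.$$

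So the boundedness hypothesis of [1, Theorem 13] cannot simply be omitted.

**Example 3.** Let $c=1$ and $p=2$, so that $d=3$ and $\nu_i=1$. With $\theta_l=2^{-q(l)}$, $z_0^{(-2)}=y_1^{(0)}$ and $z_0^{(-1)}=y_2^{(0)}$, we have

$$z_0^{(l+1)}=\theta_lz_0^{(l)}+(1-\theta_l)z_0^{(l-2)},\qquad\varepsilon_l=\theta_l/3.$$

Let $q(l)=1$ if $3\mid l$, and $q(l)=l+2$ otherwise. Then $\sum\varepsilon_l=\infty$, but $\sum_{3\nmid l}\theta_l\le1/4$. Start with $z_0=1$ and all other components zero. All components stay in $[0,1]$, so $|z_0^{(l+1)}-z_0^{(l-2)}|\le\theta_l$. Therefore $z_0^{(3k)}\ge3/4$ and $z_0^{(3k-1)}\le1/4$ for all $k\ge0$, and the method does not converge. Thus Theorem 6 is false if both (i) and (ii) are dropped.

## 5. Conclusions

We have studied alternating two-stage methods for irreducible singular M-matrices without a shift, positive diagonals or a common norm. For subdomain methods, one process with an inner period $c$ and bounded counts of mean greater than $c/2$ is enough for convergence. For symmetric Gauss–Seidel sweeps with common bounded counts, this gives the sharp threshold $g/4$, where $g$ is the length of a cycle that lies in a subdomain but in no small block.

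When the exact outer iteration is periodic, the inner error does the work of the shift. Under the hypotheses of Theorem 6, convergence is equivalent to the divergence of the series of inner error factors, and the critical growth of the counts is logarithmic. In the situation of Corollary 3, the criterion covers every sequence of counts.

In general, for counts below $\nu_i$ we have sharp sufficient conditions but no characterization. Reducible matrices, and overlapping subdomain methods with restricted weights, have not been treated.

## References

[1] Migallón H, Migallón V, Penadés J. Parallel alternating iterative algorithms with and without overlapping on multicore architectures. Adv Eng Softw 2016;101:27–36.

[2] Bru R, Migallón V, Penadés J, Szyld DB. Parallel, synchronous and asynchronous two-stage multisplitting methods. Electron Trans Numer Anal 1995;3:24–38.

[3] Migallón V, Penadés J, Szyld DB. Block two-stage methods for singular systems and Markov chains. Numer Linear Algebra Appl 1996;3:413–26.

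[4] Migallón H, Migallón V, Penadés J. Alternating two-stage methods for consistent linear systems with applications to the parallel solution of Markov chains. Adv Eng Softw 2010;41:13–21.

[5] Bru R, Pedroche F, Szyld DB. Additive Schwarz iterations for Markov chains. SIAM J Matrix Anal Appl 2005;27:445–58.

[6] Borovac S. A graph based approach to the convergence of some iterative methods for singular M-matrices and Markov chains. Dissertation, Bergische Universität Wuppertal; 2006.

[7] Benzi M, Kuhlemann V. Restricted additive Schwarz methods for Markov chains. Numer Linear Algebra Appl 2011;18:1011–29.

[8] Schneider H. Theorems on M-splittings of a singular M-matrix which depend on graph structure. Linear Algebra Appl 1984;58:407–24.

[9] Blondel VD, Olshevsky A. How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard. SIAM J Control Optim 2014;52:2707–26.

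[10] Groetsch CW. A note on segmenting Mann iterates. J Math Anal Appl 1972;40:369–72.

[11] Touri B, Nedić A. Product of random stochastic matrices. IEEE Trans Automat Control 2014;59:437–48.

[12] Seneta E. Non-negative matrices and Markov chains. 2nd ed. New York: Springer; 1981.

[13] Benzaid Z, Lutz DA. Asymptotic representation of solutions of perturbed systems of linear difference equations. Stud Appl Math 1987;77:195–221.

[14] Berman A, Plemmons RJ. Nonnegative matrices in the mathematical sciences. Philadelphia: SIAM; 1994.

[15] Benzi M, Szyld DB. Existence and uniqueness of splittings for stationary iterative methods with applications to alternating methods. Numer Math 1997;76:309–21.
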